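# An AIC for the Non-concave Penalized Likelihood Method with Stein-type Accuracy in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian regression, Stein's lemma estimates the bias term of the AIC without bias and with controlled variance, in any dimension. Logistic regression has no such lemma, and the AIC for the Bridge, the SCAD and the MCP in generalized linear models was derived for a fixed dimension. We show that the accuracy of Stein's estimator can nevertheless be attained, up to a constant factor. The result holds for every one-parameter exponential family with natural link and bounded linear predictors, every estimator, and every fixed design with small leverages. It allows $p=n^{1-o(1)}$. The criterion, which is defined through a convex program, has a bias smaller than any power of $1/n$. Its variance is bounded by the counterparts of the three terms that bound the variance of Stein's estimator. The main tool is a Harnack inequality for the sufficient statistic, valid even when that statistic is discrete. We also show that the range of dimensions is optimal up to a factor $n^{o(1)}$, and that when $p$ is proportional to $n$ there are logistic designs for which no tuning rule is loss efficient.

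## 1. Introduction

The Lasso (Tibshirani 1996) and its non-concave relatives, the Bridge (Frank and Friedman 1993), the SCAD (Fan and Li 2001) and the MCP (Zhang 2010), all depend on a tuning parameter. Akaike's (1973) principle chooses it by estimating the Kullback–Leibler divergence of the fitted model. The log-likelihood overstates the quality of the fit by a random amount $\Omega$, the optimism. The ideal criterion corrects for this by the bias term $B={\rm E}[\Omega]$. Since $B$ depends on the true parameter, the problem is to estimate it.

For Gaussian responses with mean $\theta$ and unit variance, Stein (1981) estimates $B$ by the divergence of the fitted vector $\hat\theta$. This leads to the $C_p$ for the Lasso (Zou, Hastie and Tibshirani 2007). The divergence is unbiased, and the second-order Stein formula (Bellec and Zhang 2021) gives

$$
{\rm V}[{\rm div}\,\hat\theta]\le 2{\rm V}[\Omega]+2{\rm E}|\hat\theta-\theta|^2+2{\rm E}\|\partial\hat\theta/\partial y\|_{\rm F}^2. \tag{1}
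$$

The ideal criterion already has a mean squared error proportional to ${\rm V}[\Omega]$. Thus (1) says that, for a stable estimator, little is lost by not knowing $B$. This bound is what makes the criterion useful for selection, since unbiasedness alone permits an arbitrarily large error.

Less is known for other families. Ninomiya and Kawano (2016) derived an AIC for the Lasso in generalized linear models. Umezu, Shimizu, Masuda and Ninomiya (2015) derived one for non-concave penalties and verified convergence of the bias in mean; see also Umezu and Ninomiya (2016). These results, like the higher-order corrections of Imori, Yanagihara and Wakaki (2014), keep $p$ fixed. Umezu et al. (2015) ended by asking what happens when $p$ is comparable to $n$, and in particular whether the criterion is loss efficient.

An exact identity is available for Poisson responses (Hudson 1978; Deledalle 2017). Its binomial analogue covers only polynomials of degree below the number of trials (Chen and Lei 2026). The extensions of Stein's method to discontinuous estimators by Mikkelsen and Hansen (2018) and Oliveira, Lei and Tibshirani (2021) are Gaussian. General bias reduction in growing dimension concerns smooth functionals (Koltchinskii and Zhilova 2021; Lin et al. 2024). Leave-one-out methods (Rahnama Rad and Maleki 2020; Park and Lee 2026) estimate a different quantity, the error at a new random covariate. We know of no counterpart of (1) for logistic regression with a general fixed design.

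This paper proves such a counterpart (Theorem 2). Suppose that the largest leverage is at most $\exp\{-(\log n)^{2/3}\}$. Then for every estimator there is a statistic $\hat B$ whose bias is at most $n^{-c\log n}$ and whose mean squared error satisfies (1) up to a constant factor and an equally small remainder. The derivative in (1) is replaced by a resampling difference, so the estimator need not be continuous. The theorem is an existence result: $\hat B$ solves a convex program, for which we give no efficient algorithm. Theorem 3 shows that the range of dimensions is nearly optimal, and answers the efficiency question negatively when $p$ is proportional to $n$.

The proof starts from duality, in the spirit of Barankin (1949). The statistic $\hat B$ exists if one can integrate by parts against posterior means. Posterior means are very smooth functions of the sufficient statistic. We show that such functions cannot distinguish the distribution of that statistic from one with a smooth density, even if it lives on a lattice.

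Section 2 gives the setting. Section 3 establishes the Harnack inequality and the integration by parts. Section 4 derives the criterion, and Section 5 gives the lower bounds. Section 6 discusses what remains open. The longer proofs are in the appendix.

## 2. Setting and assumptions for asymptotics

Let $P_\theta$ be a non-degenerate natural exponential family on $\mathbb R$, with density $\exp\{y\theta-a(\theta)\}$ with respect to a $\sigma$-finite measure. The responses $y_i\sim P_{\theta_i}$, $i=1,\dots,n$, are independent. Here $\theta_i=x_i^{\rm T}\beta$, and $x_i^{\rm T}$ is the $i$-th row of a known $n\times p$ matrix $X$. Write

$$
\mu_i=a'(\theta_i),\qquad g_i(\beta)=y_ix_i^{\rm T}\beta-a(x_i^{\rm T}\beta).
$$

We assume the following.

- **(C1)** The true value lies in $\mathcal B=\{\beta;\ x_i^{\rm T}\beta\in\Theta_0\text{ for all }i\}$, where $\Theta_0$ is a fixed compact interval in the interior of the natural parameter space.
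- **(C2)** $X$ has rank $p$, and the largest diagonal element $h$ of $H=X(X^{\rm T}X)^{-1}X^{\rm T}$ satisfies $h\le\exp\{-(\log n)^{2/3}\}$.

The leverages average $p/n$, so (C2) allows $p=n^{1-o(1)}$. Under (C1), we have $v_0=\min_{\Theta_0}a''>0$. For $k\ge1$ we also have $|a^{(k+1)}|\le C^kk!$ on $\Theta_0$ and ${\rm E}|y_i|^k\le C^kk!$.

An *estimator* is any measurable map $\hat\beta(y)$ into $\mathcal B$, and we put $\hat\theta=X\hat\beta$. The main example is a global or local solution of

$$
\min_{\beta\in\mathcal B}\Big\{-\sum_{i=1}^ng_i(\beta)+n^{1/2}\sum_{j=1}^pp_\lambda(\beta_j)\Big\}, \tag{2}
$$

with the scaling of Umezu et al. (2015). The general results involve $\beta$ only through $X\beta$. In proving them we may therefore take $X^{\rm T}X=I$, so that $|x_i|^2\le h$.

Fix $\eta\in(0,1)$ and set

$$
L=\lceil(\log n)^2\rceil,\qquad \rho=h^{1/2-\eta/4},\qquad \kappa=\rho L^2,\qquad N=nh^{1-\eta}.
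$$

The positive constants $c$ and $C$ depend only on the family, $\Theta_0$ and $\eta$. In the upper bounds, $n$ exceeds a threshold that depends only on these. We write $\varepsilon$ for any quantity of modulus at most $e^{-cL}$, and call it *negligible*. It remains negligible after taking a square root or multiplying by a power of $n$. By (C2), each fixed power of $L$ is $h^{-o(1)}$. In particular, $n\kappa^2\le N$.

For a set $A$ of indices, let

$$
\Sigma_A=\sum_{j\in A}x_jx_j^{\rm T},\qquad Z_A=\sum_{j\in A}y_jx_j.
$$

The derivative of a function on $\mathbb R^p$ along $x_j$ is denoted by $\partial_j$. We use the matrix Chernoff inequality in the following form.

**Lemma 1** (Tropp 2012). *Let $\Sigma=\sum_jv_jv_j^{\rm T}$ be a positive-definite sum of at most $n$ terms, with $v_j^{\rm T}\Sigma^{-1}v_j\le h'$. Keep each term independently with probability $u$. Then the resulting sum lies between $u\Sigma/2$ and $2u\Sigma$ with probability at least $1-2pe^{-u/(8h')}$.*

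Consequently, if $Rh'\le1/L$, the terms can be divided into $R$ groups whose sums all lie between $\Sigma/(2R)$ and $2\Sigma/R$.

## 3. Asymptotic behavior

### 3.1. Preparations

We first need a pilot estimator that is accurate in every coordinate.

**Lemma 2.** *If $\Sigma_A\succeq I/4$, there is a statistic $\tilde\theta(y_A)\in\Theta_0^n$ such that, for all $\beta\in\mathcal B$,*

$$
{\rm P}_\beta\Big(\max_{i\le n}|\tilde\theta_i-\theta_i|>\frac{\rho}{2L}\Big)\le\varepsilon .
$$

The proof is in Section A.1. The next result is the main tool.

**Theorem 1** (Harnack inequality). *Let $\Sigma_A\succeq I/16$. Let $V:\mathbb R^p\to[0,1]$ be smooth, with $|\partial_j^kV|\le L^{-2k}$ for $j\in A$ and $1\le k\le L$. Then, for all $\beta\in\mathcal B$ and $|d|\le h^{\eta/4}$,*

$$
{\rm E}_\beta[V(Z_A+d)]\le2{\rm E}_\beta[V(Z_A)]+\varepsilon .
$$

The distributions of $Z_A$ and $Z_A+d$ may be mutually singular, so the smoothness of $V$ is essential. The proof, given in Section A.2, has three parts.

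1. An entropy argument shows that the distribution is almost invariant under a whole step along most rows.
2. We split the square root of an approximating density into frequency bands. This gives a density that is smooth along those rows and that $V$ cannot distinguish from the original.
3. The randomness of the same rows extends the smoothness to a subspace of small codimension.

Each repetition reduces the codimension by a factor $h^{1/2}$, until it is zero.

### 3.2. Integration by parts

Let $\mathcal W$ be the class of smooth $W:\mathbb R^p\to\mathbb R$ such that

$$
|\partial_{j_1}\cdots\partial_{j_k}W|\le\rho^k\qquad\text{for all indices and all }0\le k\le2L.
$$

Fix $\beta$, and let $\|\cdot\|$ be the $L^2$ norm. Write $F=\sum_{S\subset A}F_S$ for the Hoeffding decomposition of a function of $y_A$. For a vector $f=(f_j)_{j\in A}$ of such functions, define

$$
\|f\|_A^2=\sum_{j\in A}\sum_{S\subset A}\big(1+\min\{|S|,N\}\big)\|(f_j)_S\|^2 .
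$$

**Lemma 3.** *If $\Sigma_A\succeq I/4$, $W\in\mathcal W$ and $1\le k\le L$, then*

$$
\sum_{j\in A}\big|{\rm E}[f_j\,\partial_j^kW(Z_A)]\big|\le C\kappa^{k-1}\|f\|_A\big\{{\rm V}[W(Z_A)]^{1/2}+\varepsilon\big\}.
$$

*Proof.* First let $T$ be any set with $\Sigma_T\succeq I/16$, and evaluate all functions at $Z_T$. Theorem 1, applied to $W^2$, gives

$$
\|W(Z_T+tx_j)\|\le2\|W\|+\varepsilon\qquad(|t|\le1/\rho).
$$

On this interval, $W(Z_T+tx_j)$ is within $1/(L+1)!$ of its Taylor polynomial of degree $L$ in $t$. Markov's polynomial inequality, applied $k$ times, therefore gives

$$
\|\partial_j^kW\|\le\kappa^k(2\|W\|+\varepsilon). \tag{3}
$$

Only derivatives of order at most $L+1$ were used. Hence the same argument applies to $\partial_jW/\rho$, and

$$
\|\partial_j^kW\|\le\kappa^{k-1}(2\|\partial_jW\|+\varepsilon). \tag{4}
$$

For $j\in T$, replace $y_j$ by an independent copy $y_j'$. Let $W'$ be the new value of $W$, and put $\delta=y_j'-y_j$. The event $|\delta|>L$ has negligible probability. On its complement, Taylor's theorem and (4) apply. Thus

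$$
\|W'-W-\delta\,\partial_jW\|\le\sum_{k=2}^LL^k\kappa^{k-1}(2\|\partial_jW\|+\varepsilon)+\varepsilon=o(1)\|\partial_jW\|+\varepsilon .
$$

Since ${\rm E}[\delta^2\mid y]\ge v_0$, it follows that

$$
\|\partial_jW\|^2\le C\|W'-W\|^2+\varepsilon=2C\sum_{S\ni j}\|W_S\|^2+\varepsilon . \tag{5}
$$

Now return to $Z_A$, and put $G_j=\partial_j^kW(Z_A)$. Let $T$ contain each element of $A$ independently with probability $u$. By monotonicity of conditional expectations,

$$
\sum_S\frac{\|(G_j)_S\|^2}{1+|S|}=\int_0^1{\rm E}_T\|{\rm E}[G_j\mid y_T]\|^2du\le2\int_{1/2}^1{\rm E}_T\|{\rm E}[G_j\mid y_{T\cup\{j\}}]\|^2du .
$$

For $u\ge1/2$, Lemma 1 gives $\Sigma_T\succeq I/16$ outside a negligible event. Moreover, ${\rm E}[W(Z_A)\mid y_{T\cup\{j\}}]$ is a member of $\mathcal W$ evaluated at $Z_{T\cup\{j\}}$, and this averaging commutes with $\partial_j$. By (4) and (5), the last integrand is at most

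$$
C\kappa^{2k-2}\Big(\sum_{S\ni j}u^{|S|-1}\|W_S\|^2+\varepsilon\Big).
$$

Integrating over $u$ and summing over $j$, we get

$$
\sum_j\sum_S\frac{\|(G_j)_S\|^2}{1+|S|}\le C\kappa^{2k-2}({\rm V}[W]+\varepsilon).
$$

The sum $\sum_j\|G_j\|^2/N$ satisfies the same bound, by (3) applied to $(W-{\rm E}W)/2$ and by $n\kappa^2\le N$. Finally,

$$
(1+\min\{|S|,N\})^{-1}\le(1+|S|)^{-1}+N^{-1},
$$

so the Cauchy–Schwarz inequality proves the lemma. $\square$

## 4. Information criterion

The Kullback–Leibler divergence of the fitted model and the optimism are

$$
{\rm KL}=\sum_i\{a(\hat\theta_i)-a(\theta_i)-\mu_i(\hat\theta_i-\theta_i)\},\qquad
\Omega=\sum_i(y_i-\mu_i)(\hat\theta_i-\theta_i).
$$

The bias term is $B(\beta)={\rm E}_\beta[\Omega]$. For a statistic $\hat B$, the corresponding criterion satisfies

$$
{\rm AIC}\equiv-2\sum_ig_i(\hat\beta)+2\hat B=-2\sum_ig_i(\beta)+2\,{\rm KL}+2(\hat B-\Omega). \tag{6}
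$$

The first term on the right is common to all estimators. The error of the criterion is therefore $2(\hat B-\Omega)$. For the ideal choice $\hat B=B(\beta)$, its mean square is $4{\rm V}_\beta[\Omega]$.

Let $y^\circ$ be obtained by redrawing each response independently with probability $1/N$. Define

$$
\sigma^2(\beta)={\rm V}_\beta[\Omega]+{\rm E}_\beta|\hat\theta-\theta|^2+\tau(\beta),\qquad
\tau(\beta)=N\,{\rm E}_\beta|\hat\theta(y)-\hat\theta(y^\circ)|^2 .
$$

In terms of the Hoeffding decomposition, $\tau=2N\sum_S\{1-(1-1/N)^{|S|}\}{\rm E}|\hat\theta_S|^2$. Hence

$$
\sum_S\min\{|S|,N\}\,{\rm E}|\hat\theta_S|^2\le\tau\le\sum_{i=1}^n{\rm E}|\hat\theta(y)-\hat\theta(y^{(i)})|^2, \tag{7}
$$

where only the $i$-th response is redrawn in $y^{(i)}$. The right side of (7) is the discrete form of the last term in (1).

Lemmas 2 and 3 yield the following inequality for posterior means. Its proof is in Section A.3.

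**Lemma 4.** *Give $\beta$ a finitely supported prior on $\mathcal B$. Let $|\phi(\beta)|\le1$ and $\Gamma={\rm E}[\phi\mid y]$. Then*

$$
\big|{\rm E}[(\phi-\Gamma)B(\beta)]\big|\le C_0\,{\rm E}[\sigma^2(\beta)]^{1/2}\,{\rm E}\big[{\rm V}_\beta[\Gamma]\big]^{1/2}+\varepsilon_0,
$$

*where $C_0$ and $\varepsilon_0=e^{-cL}$ do not depend on the prior, on $\phi$ or on the estimator.*

Put $\Lambda=\varepsilon_0^{-1/2}$, and note that $|B|\le Cn$ and $\sigma^2\le Cn^2$. We define $\hat B$ as a minimizer, over statistics $U$ with $|U|\le2\Lambda$, of

$$
\sup_{\beta\in\mathcal B}\Big\{{\rm E}_\beta[(U-B(\beta))^2]+2\Lambda\,|{\rm E}_\beta[U]-B(\beta)|-2C_0^2\sigma^2(\beta)\Big\}. \tag{8}
$$

This program depends on the model, the design and the estimator, but not on the true parameter. The feasible set is convex and weak-\* compact in $L^\infty$. The expression in braces is convex and weak-\* lower semicontinuous, so a minimizer exists.

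We claim that the minimum is at most $\varepsilon$. By compactness, it suffices to treat finitely many values of $\beta$. By the minimax theorem (Sion 1958), it then suffices to fix a prior on these values and a function $|\phi(\beta)|\le1$, and to find $U$ with

$$
{\rm E}[(U-B)^2+2\Lambda\phi\,(U-B)]\le2C_0^2s^2+\varepsilon,\qquad s^2={\rm E}[\sigma^2(\beta)]. \tag{9}
$$

Let $\bar B={\rm E}[B\mid y]$ and $Q={\rm E}[(B-\bar B)^2]$, and take $U=\bar B-\Lambda\Gamma$. The left side of (9) equals

$$
Q-\Lambda^2{\rm E}[\Gamma^2]-2\Lambda{\rm E}[(\phi-\Gamma)B].
$$

By Lemma 4, this is at most $Q+C_0^2s^2+2\Lambda\varepsilon_0$.

Next apply Lemma 4 to $B/(Cn)$ in place of $\phi$. Since ${\rm E}[{\rm V}_\beta[\bar B]]\le Q$, we get

$$
Q={\rm E}[(B-\bar B)B]\le C_0sQ^{1/2}+Cn\varepsilon_0 .
$$

Thus $Q\le C_0^2s^2+2Cn\varepsilon_0$, and (9) follows. The first two terms in (8) are non-negative, so we obtain the main result.

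**Theorem 2.** *Under (C1) and (C2), for every estimator $\hat\beta$ there is a statistic $\hat B$ such that, simultaneously for all $\beta\in\mathcal B$,*

$$
|{\rm E}_\beta[\hat B]-B(\beta)|\le n^{-c\log n}
$$

*and*

$$
{\rm E}_\beta[(\hat B-B(\beta))^2]\le C\Big\{{\rm V}_\beta[\Omega]+{\rm E}_\beta|\hat\theta-\theta|^2+\tau(\beta)\Big\}+n^{-c\log n}.
$$

*The constants do not depend on $p$, on the design or on the estimator.*

The theorem covers the Bridge, best subset selection and local solutions of (2). For these, $\tau$ measures how far the fit moves when about $h^{\eta-1}$ responses are redrawn. It can be bounded explicitly under one further condition.

- **(C3)** The function $n^{1/2}\sum_jp_\lambda(\beta_j)+v_0|X\beta|^2/4$ is convex.

This always holds for the Lasso. For the SCAD and the MCP, whose concavity is $1/r$, it holds if the smallest eigenvalue of the original matrix $X^{\rm T}X$ is at least $2n^{1/2}/(rv_0)$.

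**Corollary 1.** *Assume (C1) and (C2).*

*(i) If $\hat\lambda$ minimizes (6) over a finite grid, then*

$$
{\rm E}_\beta\Big[{\rm KL}_{\hat\lambda}-\min_\lambda{\rm KL}_\lambda\Big]\le C\Big\{\sum_\lambda(\sigma_\lambda^2(\beta)+\varepsilon)\Big\}^{1/2}.
$$

*(ii) Under (C3), the solution of (2) satisfies, with $\mathcal R={\rm E}_\beta[{\rm KL}]$,*

$$
\sigma^2(\beta)\le{\rm V}_\beta[\Omega]+C(p+\mathcal R)\qquad\text{and}\qquad{\rm V}_\beta[\Omega]\le C(p+\mathcal R)^{3/2}.
$$

The proof is in Section A.4. Under (C3), the mean squared error of the criterion is thus at most a constant times that of the ideal criterion, plus $O(p+\mathcal R)$. If $\mathcal R=O(p)$, the root mean squared error is always $O(p^{3/4})$. It is $O(p^{1/2})$ whenever that of the ideal criterion is.

## 5. Limits on the dimension

Consider logistic regression with $\Theta_0=[-1,1]$ and $n=mp$, where $m\ge3$ is odd. Each of the rows $p^{1/2}e_1^{\rm T},\dots,p^{1/2}e_p^{\rm T}$ occurs $m$ times. Then $X^{\rm T}X=nI$ and $h=1/m$.

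This design shows that counting parameters cannot give the accuracy of Theorem 2. Take $\beta=0$ and let $\lambda\to0$. All $p$ coefficients are then active. Expanding the logit around $1/2$ gives

$$
B=p\{1+1/m+O(m^{-2})\},\qquad\sigma^2=O(p).
$$

The count is off by about $p^2/n$, which dominates $\sigma$ once $p\gg n^{2/3}$.

When $m$ is small, every criterion fails.

**Theorem 3.** *Consider the Lasso in this design.*

*(i) For $\lambda=(m-1)/(2m^{1/2})$, we have $\sigma^2\le Cn$, whereas every integrable statistic $\hat B$ satisfies*

$$
\sup_{\beta\in\mathcal B}|{\rm E}_\beta[\hat B]-B(\beta)|\ge4p\cdot14^{-m-1}.
$$

*(ii) For fixed $m$, there is $c_m>0$ with the following property. For all large $p$ and every rule $\hat\lambda(y)$, some $\beta\in\mathcal B$ satisfies*

$$
{\rm P}_\beta\Big({\rm KL}_{\hat\lambda}\ge(1+c_m)\inf_\lambda{\rm KL}_\lambda\ \text{ and }\ \inf_\lambda{\rm KL}_\lambda\ge c_mp\Big)\ge\frac13 .
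$$

The proof is in Section A.5. If $m\le(\log n)/6$, the lower bound in (i) exceeds $n^{0.55}$ for large $n$. Both conclusions of Theorem 2 then fail, so (C2) cannot be weakened to $h\le7/\log n$. Part (ii) shows that, when $p$ is proportional to $n$, loss efficiency over all fixed designs is impossible for any criterion.

## 6. Discussion

Stein's identity is special to a few families, but its statistical conclusion is not. In generalized linear models with $p=n^{1-o(1)}$, the bias term of the AIC can be estimated with essentially no bias and with a variance bound of the Gaussian form. This holds uniformly in the parameter and needs neither sparsity nor a lower bound on the non-zero coefficients.

The main question left open is computation. The program (8) ranges over all functions of the data, and for that reason we report no simulations. A gap also remains between (C2) and the leverage $1/\log n$ of Theorem 3. For discontinuous estimators, $\tau$ may be much larger than $p$, and we do not claim that the dependence on it is optimal. Finally, the proofs use a correctly specified model and scalar responses.

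## Appendix A. Proofs

### A.1. Proof of Lemma 2

We use a stochastic gradient recursion with complex multipliers. The use of complex pseudo-errors to remove bias goes back to Stefanski (1989).

By Lemma 1, divide $A$ into $L^2$ groups with $I/(8L^2)\preceq\Sigma_G\preceq2I/L^2$. We make $L$ independent runs, each using $L$ groups $G_1,\dots,G_L$. It suffices that one run estimates each $\mu_i$ with mean squared error at most $ChL^5=o(\rho^2/L^2)$. We can then take the median over the runs, project it onto $a'(\Theta_0)$ and invert $a'$.

*The recursion.* Take a compact interval inside the interior of the natural parameter space that contains $\Theta_0$ in its own interior. Let $\chi$ be the projection onto this interval, convolved with ${\rm N}(0,L^{-2})$. Then $\chi$ is entire, $0\le\chi'\le1$ on $\mathbb R$, and $\chi(\theta)=\theta+\varepsilon$ on $\Theta_0$. In the strip $|{\rm Im}\,z|\le L^{-2}$ we have $|\chi''|\le CL$.

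Let $[z]$ be the point of the strip nearest to $z$, and set

$$
\varphi(z)=a'(\chi([z])),\qquad\psi(z)=z-\chi([z]).
$$

Both maps are $C$-Lipschitz, commute with conjugation and are holomorphic inside the strip. The map $\varphi$ is bounded. With $u={\rm Re}\,z$, the real Jacobian of $\varphi+\psi$ is almost everywhere within $O(1/L)$ of a diagonal matrix with entries $1$ or $1-\chi'(u)+a''(\chi(u))\chi'(u)\ge c$. Hence

$$
{\rm Re}\big[\overline{(z-z')}\{(\varphi+\psi)(z)-(\varphi+\psi)(z')\}\big]\ge c|z-z'|^2. \tag{10}
$$

Let $\zeta_j=4e^{{\rm i}\omega_j}$, where the $\omega_j$ are independent with density $(1+\frac12\cos\omega)/(2\pi)$ on $[-\pi,\pi]$. Then ${\rm E}\zeta_j=1$ and ${\rm E}\zeta_j^k=0$ for $k\ge2$. Also, $\zeta_j$ is a Lipschitz function of a standard normal variable. For inputs $y_j\in[-L,L]$, set $b_0=0$ and

$$
b_t=b_{t-1}+\gamma L^2\sum_{j\in G_t}x_j\big[\zeta_j\{y_j-\varphi(x_j^{\rm T}b_{t-1})\}-\psi(x_j^{\rm T}b_{t-1})\big].
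$$

*Contraction.* If two states differ by $e$, then after one step they differ by $e'=e-\gamma L^2\sum_jx_jw_j$, where $|w_j|\le C|x_j^{\rm T}e|$. By (10),

$$
{\rm E}|e'|^2\le|e|^2-(2c\gamma-C\gamma^2)L^2\sum_{j\in G_t}|x_j^{\rm T}e|^2\le(1-c')|e|^2
$$

for a small constant $\gamma$. We also have $|e'|\le C|e|$ surely.

If the inputs are $\mu_j+\varepsilon$, one step moves the true $\beta$ by a negligible amount. Since $|\beta|\le Cn^{1/2}$, for such inputs

$$
{\rm E}|b_L-\beta|\le\varepsilon. \tag{11}
$$

*Imaginary parts.* Fix any inputs. Given the past, $b_t$ is a $CL^2$-Lipschitz function of the normal variables used at step $t$. For $t'\ge t$, contraction shows that ${\rm E}[{\rm Im}\,x_i^{\rm T}b_{t'}\mid b_t]$ is $h^{1/2}$-Lipschitz in $b_t$. Applying Gaussian concentration at each step, we find that ${\rm Im}\,x_i^{\rm T}b_{t'}$ is sub-Gaussian with variance proxy $ChL^5$. Its mean is zero by conjugation symmetry.

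*Near-linearity in each input.* For one index $j\in G_t$, replace the product $\zeta_j\{y_j-\varphi(x_j^{\rm T}b_{t-1})\}$ by a fixed complex number $w$ with $|w|\le5L$. The imaginary parts keep the same variance proxy. By contraction, their means are at most $CL^3h$ in modulus.

The trajectory is $C^LL^2$-Lipschitz in $w$. Take a union bound over $i$, over the steps and over a net of $e^{CL}$ values of $w$. Outside an event of probability

$$
e^{CL}\exp\{-c/(hL^9)\}\le\varepsilon,
$$

all linear predictors stay inside the strip for all $|w|\le5L$. This event involves neither $\zeta_j$ nor $y_j$.

Outside that event, $\varphi(x_i^{\rm T}b_L)^k$ is holomorphic in $w$ for $k=1,2$. Restoring the product and averaging over $\zeta_j$ leaves only the constant and linear terms of its power series. Therefore ${\rm E}_\zeta[\varphi(x_i^{\rm T}b_L)^k]$ is within $\varepsilon$ of an affine function of $y_j$ when the other inputs are fixed.

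*Conclusion.* Use as inputs the responses truncated to $[-L,L]$. Their means are $\mu_j+\varepsilon$. Replace the inputs by their means one at a time, and apply (11). For $Y=\varphi(x_i^{\rm T}b_L)$, this gives ${\rm E}Y^k=\mu_i^k+\varepsilon$ for $k=1,2$. Hence ${\rm E}(Y-\mu_i)^2=\varepsilon$, and taking real parts yields

$$
{\rm E}({\rm Re}\,Y-\mu_i)^2={\rm E}({\rm Im}\,Y)^2+\varepsilon\le ChL^5 .
$$

The statistic ${\rm E}_\zeta[{\rm Re}\,Y]$ has the required accuracy. $\square$

### A.2. Proof of Theorem 1

Let $T_vF=F(\cdot-v)$ and $K=4L^8$. We first show that convolution amplifies a weak invariance.

**Lemma 5.** *Let $F$ be a convolution of $K$ probability densities $f$ on $\mathbb R^p$, each satisfying $\|T_vf-f\|_1\le1$. Then the following hold.*

*(a) $\int(T_vF-2F)_+\le\varepsilon$.*

*(b) For $0\le r\le L$, there is a function $s_r$ with $|s_r|\le2(40/L)^r$ and $\|(1-T_v)^rF-s_rF\|_1\le\varepsilon$.*

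*(c) The Fourier transform of $F^{1/2}$ has negligible $L^2$ norm outside $\{\omega;\ {\rm dist}(\omega^{\rm T}v,2\pi\mathbb Z)\le1/10\}$.*

*Proof.* The function $u=\min\{f,T_{-v}f\}$ has mass at least $1/2$, and $(1+T_v)u/2\le f$. Thus each summand contains, with probability $1/2$, an independent fair step taking the values $0$ and $v$.

Put $m=L^8$, and let $b$ be the probability function of ${\rm Bin}(m,1/2)$. Hoeffding's inequality gives $F\ge\sum_sb(s)T_v^sg$ for some $g\ge0$ of mass at least $1-e^{-m/2}$.

Call $s$ central if $|s-m/2|\le m^{3/4}$. For central $s$, the gamma function extends $b(s-l)/b(s)$ holomorphically in $l$. On the disc $|l|\le m^{1/4}/20=L^2/20$, its logarithmic derivative is

$$
\log\frac{s-l+1}{m-s+l+1}+O(1/m),
$$

which has modulus at most $5m^{-1/4}$. The ratio is therefore within $1/2$ of $1$ on this disc.

Let $F^\circ\le F$ be the sum of $b(s)T_v^sg$ over central $s$. Let $P_z(l)$ be the average of the ratios over central $s$, with weights $b(s)g(z-sv)$. Put $P_z=1$ where $F^\circ(z)=0$. Then $|P_z-1|\le1/2$ on the disc, and Hoeffding's inequality gives

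$$
\|T_v^lF-P_\cdot(l)F^\circ\|_1\le3e^{-L^4}\qquad(l=0,\dots,L). \tag{12}
$$

The case $l=1$ gives (a).

By Cauchy's estimate, the $r$-th differences at zero of both $P_z$ and $P_z^{1/2}$ are at most $2\,r!\,(40/L^2)^r\le2(40/L)^r$ in modulus. Together with (12), this gives (b). Since $|\sqrt x-\sqrt y|^2\le|x-y|$, it also gives

$$
\|(1-T_v)^LF^{1/2}\|_2\le3(40/L)^L.
$$

Outside the set in (c), we have $|1-e^{-{\rm i}\omega^{\rm T}v}|\ge1/11$. Plancherel's theorem now proves (c). $\square$

*Reduction to fair coins.* We use a Bernoulli decomposition, as in Aizenman et al. (2009). Fix one member of the family, and let $Q_0$ and $Q_1$ be its conditional distributions on two disjoint compact intervals of positive probability. For a constant $\alpha>0$, we have $P_\theta\ge\alpha(Q_0+Q_1)/2$ on $\Theta_0$.

Thus, independently with probability $\alpha$, each response has the form

$$
y_j=u_j+\xi_j(u_j'-u_j),
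$$

where $u_j\sim Q_0$, $u_j'\sim Q_1$ and $\xi_j$ is a fair coin in $\{0,1\}$. Condition on everything except these coins, and put $v_j=(u_j'-u_j)x_j$. Then $Z_A$ is a constant plus $\sum_j\xi_jv_j$, and $|v_j|^2\le Ch$. By Lemma 1, outside a negligible event,

$$
c_0I\preceq\sum_jv_jv_j^{\rm T}\preceq CI .
$$

In the rest of this proof, $\partial_j$ and $T_j$ refer to $v_j$. Let $\mathcal V$ be the class of smooth $V$ with $|\partial_j^kV|\le L^{-k}$ for all $j$ and $0\le k\le L$. It contains all translates of the function in the theorem, and its members are $Cn^{1/2}$-Lipschitz. The distance

$$
D(\nu,\nu')=\sup_{V\in\mathcal V}\Big|\int V\,d(\nu-\nu')\Big|
$$

is subadditive under convolution. Convolving with ${\rm N}(0,e^{-2L}I)$ moves a distribution by a negligible distance.

Set

$$
\ell_*=\lceil3\log n/\log(1/h)\rceil,\qquad R=K(3K)^{\ell_*},\qquad M=14(R/c_0)^{1/2}.
$$

By (C2), $\log R=O((\log n)^{1/3}\log\log n)$. Hence $R$ and $M$ are $h^{-o(1)}$. Divide the coins into $R$ groups, each with $\sum v_jv_j^{\rm T}\succeq c_0I/(2R)$.

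Call a density $F$ *$q$-smooth* if $\|T_dF-F\|_1\le M|d|$ for all $d$ in some subspace of codimension at most $q$. This property is preserved by convolution.

**Claim.** *There is a negligible $\varepsilon_1$ such that, for $0\le\ell\le\ell_*$, the distribution of the sum over any $(3K)^\ell$ groups is within distance $(3K)^\ell\varepsilon_1$ of a $ph^{\ell/2}$-smooth density.*

For $\ell=0$, convolve with the small Gaussian distribution and use the zero subspace. For the induction step, put $q=ph^{\ell/2}$. Take $2K$ disjoint collections of $(3K)^\ell$ groups, their $q$-smooth densities, and one further group $G$. Any unused groups are convolved in at the end.

*Step 1: invariance under whole steps.* The link between entropy and almost invariance used here is that of Kaimanovich and Vershik (1983).

Take one of the $2K$ densities, say that of $Y$, and add independent noise $E\sim{\rm N}(0,e^{-2L}I)$. As long as an unused $j\in G$ satisfies $\|T_jf-f\|_1>1$ for the current density $f$, add $\xi_jv_j$ and mark $j$ as used. Suppose that $t$ coins are added, and let $\mathcal I$ be their mutual information with the final sum.

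The information in a fair choice between densities $f$ and $f'$ lies between $\|f-f'\|_1^2/8$ and $\|f-f'\|_1$. The chain rule, applied from the last coin to the first, therefore gives $\mathcal I\ge t/8$.

Let $\Pi$ be the projection onto the subspace on which the density of $Y$ is smooth. The final sum is the sum of

$$
Y+\sum\xi_j\Pi v_j\qquad\text{and}\qquad E+\sum\xi_j(I-\Pi)v_j.
$$

These are independent given the coins, so $\mathcal I$ is at most the sum of the information they carry separately. By the chain rule, the first carries at most $tM\max_j|v_j|\le t/16$. By the Gaussian channel bound, the second carries at most $(q/2)\log(1+Ce^{2L})\le2qL$. Hence $t\le32qL$.

Do this for all $2K$ densities, and let $G'$ be the set of indices that remain unused. Then $|G\setminus G'|\le64KqL$. Let $F_1$ and $F_2$ be the convolutions of the first and the last $K$ resulting densities. Lemma 5 applies to each of them, for every $v_j$ with $j\in G'$.

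*Step 2: removal of the high frequencies.* Project $F_1^{1/2}$ onto the frequencies $\omega$ with ${\rm dist}(\omega^{\rm T}v_j,2\pi\mathbb Z)\le1/10$ for all $j\in G'$. Normalize the result to a unit vector $\Psi$ of $L^2$. By Lemma 5(c), $\||\Psi|^2-F_1\|_1\le\varepsilon$.

For $w\in\mathbb Z^{G'}$, let $\Psi_w$ be the part of $\Psi$ with $|\omega^{\rm T}v_j-2\pi w_j|\le1/10$ for all $j\in G'$. Put

$$
F'=\sum_w|\Psi_w|^2 .
$$

This is a probability density. Its Fourier transform vanishes unless $|\omega^{\rm T}v_j|\le1/5$ for all $j\in G'$. We show that $D(F',F_1)\le\varepsilon$.

Let $\mathcal K_j$ average a function over the shifts $tv_j$, using the probability density proportional to $\{\sin(t/4)/t\}^4$. This kernel has a finite first moment, and its Fourier transform is supported in $[-1,1]$. For $V\in\mathcal V$, set $V_j=V-(1-\mathcal K_j)^LV$. Then

$$
\|V-V_j\|_\infty\le C^L\|\partial_j^LV\|_\infty\le(C/L)^L.
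$$

Moreover, $V_j$ is the image of a bounded function under $\mathcal K_j$.

If two pieces of $\Psi$ have different values of $w_j$, the product of one with the conjugate of the other has frequencies with $|\omega^{\rm T}v_j|\ge2\pi-1/5$. Its integral against $V_j$ is therefore zero. Consequently, splitting any piece $\Phi$ according to $w_j$, and replacing $|\Phi|^2$ by the sum of the squared moduli of its parts, changes $\int V|\Phi|^2$ by at most $2(C/L)^L\|\Phi\|_2^2$. Splitting successively for each $j\in G'$ proves that $D(F',F_1)\le\varepsilon$.

*Step 3: smoothness on a subspace.* Let $\nu$ be the distribution of $\sum_{j\in G'}\xi_jv_j$, and let $\nu_{-j}$ be the same with $j$ omitted. The density

$$
F^+=F'*F_2*\nu
$$

is within distance $2K(3K)^\ell\varepsilon_1+\varepsilon$ of the true distribution. The last term has a bound independent of $\ell$, and we take $\varepsilon_1$ at least as large as that bound.

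Fix $j\in G'$. On $L^1$ functions with frequencies $|\omega^{\rm T}v_j|\le1/5$, Bernstein's inequality shows that $\partial_j$ and $1-T_j$ have norm at most $1/5$. On this space, $\partial_j=-\log T_j=\sum_{r\ge1}(1-T_j)^r/r$. Hence

$$
\partial_j\frac{1+T_j}2=(1-T_j)\sum_{r\ge0}\gamma_r(1-T_j)^r,\qquad|\gamma_r|\le1 .
$$

Apply the last series to $F'*F_2$. The terms with $r>L$ are negligible. In the others, let the operator act on $F_2$ and use Lemma 5(b). We obtain functions $\tilde s_j$ with $|\tilde s_j|\le3$ such that

$$
\big\|\partial_jF^+-F'*(\tilde s_jF_2)*(1-T_j)\nu_{-j}\big\|_1\le\varepsilon .
$$

The signed measure $(1-T_j)\nu_{-j}$ is the distribution of the coin sum weighted by $2(1-2\xi_j)$. Let $Y_2\sim F_2$ be independent of the coins. For $d=\sum_{j\in G'}c_jv_j$ with coefficient vector $\mathbf c$, orthogonality of the signs gives

$$
\|T_dF^+-F^+\|_1\le2\,{\rm E}\Big|\sum_jc_j(1-2\xi_j)\tilde s_j(Y_2)\Big|+\varepsilon|\mathbf c|\le7|\mathbf c|. \tag{13}
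$$

Consider the span of the eigenvectors of $\sum_{G'}v_jv_j^{\rm T}$ with eigenvalues at least $c_0/(4R)$. For $d$ in this span, we may choose $|\mathbf c|\le2(R/c_0)^{1/2}|d|$. Then (13) is at most $M|d|$.

On the orthogonal complement, the quadratic form of $\sum_{G\setminus G'}v_jv_j^{\rm T}$ is at least $c_0/(4R)$ on unit vectors. The trace of that matrix is at most $CKqLh$. The complement therefore has dimension at most $CRKLhq\le h^{1/2}q$. This proves the claim.

*Conclusion.* Since $ph^{\ell_*/2}<1$, the claim gives $K$ densities, built from disjoint groups, that are $0$-smooth. Their convolution $F$ is within a negligible distance of the distribution of $\sum_j\xi_jv_j$. For $|d|\le h^{\eta/4}$ we have $M|d|\le1$. Lemma 5(a), with $v=d$, then gives

$$
\int V(z+d)F(z)\,dz\le2\int VF+\varepsilon
$$

for $0\le V\le1$. Return to the coin sum, and average over the variables on which we conditioned. $\square$

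### A.3. Proof of Lemma 4

Since $B={\rm E}_\beta[\Omega]$,

$$
{\rm E}[(\phi-\Gamma)B]={\rm E}[(\phi-\Gamma)\Omega]+{\rm E}\big[{\rm Cov}_\beta(\Gamma,\Omega)\big].
$$

The last term satisfies the required bound by the Cauchy–Schwarz inequality. By Lemma 1, choose $A$ with $\Sigma_A\succeq I/4$ and $\Sigma_{A^c}\succeq I/4$. By symmetry, it suffices to bound ${\rm E}[(\phi-\Gamma)\Omega_A]$, where $\Omega_A$ is the part of $\Omega$ with indices in $A$.

*Localization.* Compute the pilot $\tilde\theta$ of Lemma 2 from $y_{A^c}$. Let ${\rm E}'$ denote expectation conditional on the event

$$
\mathcal E=\Big\{\max_j|\tilde\theta_j-\theta_j|\le\frac{\rho}{2L}\Big\}.
$$

This conditioning does not change the distribution of $y_A$ given $(\beta,y_{A^c})$. Put $\Gamma'={\rm E}'[\phi\mid y]$. We have $|\Gamma-\Gamma'|\le2{\rm P}(\mathcal E^c\mid y)$ and ${\rm E}[\Omega_A^2]\le Cn^2$. Thus replacing $({\rm E},\Gamma)$ by $({\rm E}',\Gamma')$ causes only a negligible error.

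Given $y_{A^c}$, the statistic $\Gamma'$ is the value at $Z_A$ of

$$
\Gamma'(z)=\frac{\sum_\beta\phi(\beta)w(\beta)e^{z^{\rm T}\beta}}{\sum_\beta w(\beta)e^{z^{\rm T}\beta}},
$$

where the weights $w\ge0$ are supported on parameters that satisfy $\mathcal E$.

Shift $z$ by $\sum_{r\le k}t_rx_{j_r}$, with complex $|t_r|\le1/\rho$ and $k\le2L$. After cancelling a common factor, each weight is multiplied by $\exp\{\sum_rt_r(\theta_{j_r}-\tilde\theta_{j_r})\}$, whose argument lies in $[-1,1]$. The ratio therefore has modulus at most $1/\cos1<2$. Cauchy's estimate shows that $\Gamma'/2\in\mathcal W$.

*Two identities.* Define

$$
\mathcal D_j=\sum_{k=1}^L\frac{a^{(k+1)}(\theta_j)}{k!}\,\partial_j^k .
$$

As in the formula of Robbins (1956), we have

$$
\Gamma'(Z_A+tx_j)\,{\rm E}'[e^{t\theta_j}\mid y]={\rm E}'[\phi e^{t\theta_j}\mid y].
$$

Differentiating at $t=0$ shows that, for every polynomial $P$,

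$$
{\rm E}'[(\phi-\Gamma')P(\theta_j)\mid y]=\sum_{k\ge1}\frac{{\rm E}'[P^{(k)}(\theta_j)\mid y]}{k!}\,\partial_j^k\Gamma' .
$$

Take for $P$ the Taylor polynomial of $a'$ of degree $L$ at $\tilde\theta_j$. On $\mathcal E$, we have $|P^{(k)}(\theta_j)-a^{(k+1)}(\theta_j)|/k!\le C^{L+1}\rho^{L+1-k}$ for $0\le k\le L$. Hence

$$
{\rm E}'[(\phi-\Gamma')\mu_j\mid y]={\rm E}'[\mathcal D_j\Gamma'\mid y]+\varepsilon . \tag{14}
$$

For $j\in A$, we also have the usual cumulant expansion

$$
{\rm E}'[(y_j-\mu_j)\Gamma'\mid\beta,y_{A^c}]={\rm E}'[\mathcal D_j\Gamma'\mid\beta,y_{A^c}]+\varepsilon . \tag{15}
$$

To verify it, differentiate ${\rm E}[(y_j-\mu_j)e^{ty_j}]=\{a'(\theta_j+t)-a'(\theta_j)\}{\rm E}[e^{ty_j}]$ at $t=0$. This shows that (15) is exact for polynomials of degree at most $L$ in $y_j$. The Taylor remainder of $\Gamma'$ in $y_j$ contributes at most $(C\rho)^{L+1}$, because ${\rm E}|y_j|^k\le C^kk!$.

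*Conclusion.* Note that ${\rm E}'[(\phi-\Gamma')y_j\hat\theta_j]=0$ and ${\rm E}'[\phi\,\theta_j(y_j-\mu_j)]=0$ for $j\in A$. Therefore (14) and (15) give

$$
{\rm E}'[(\phi-\Gamma')\Omega_A]=-\sum_{j\in A}{\rm E}'[(\hat\theta_j-\theta_j)\mathcal D_j\Gamma']+\varepsilon .
$$

Apply Lemma 3 conditionally on $(\beta,y_{A^c})$, with $f_j=\hat\theta_j-\theta_j$. The coefficients of $\mathcal D_j$ are then constants bounded by $C^k$, and $\sum_kC^k\kappa^{k-1}$ is bounded. The last display is thus at most, in modulus,

$$
C\,{\rm E}'[\|f\|_A^2]^{1/2}\,{\rm E}'\big[{\rm V}[\Gamma'\mid\beta,y_{A^c}]\big]^{1/2}+\varepsilon .
$$

Averaging $\|f\|_A^2$ over $y_{A^c}$ gives the Hoeffding component indexed by $S$ the weight $1+\min\{|S\cap A|,N\}$. By (7), the first expectation is therefore at most ${\rm E}[\sigma^2]+\varepsilon$. The second is at most

$$
{\rm E}'[(\Gamma'-{\rm E}_\beta\Gamma)^2]\le{\rm E}[{\rm V}_\beta[\Gamma]]+\varepsilon.
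$$

This proves the lemma. $\square$

### A.4. Proof of Corollary 1

By (6), the excess loss in (i) is at most $2\max_\lambda|\hat B_\lambda-\Omega_\lambda|$. Part (i) now follows from Theorem 2.

Under (C3), the objective in (2) is $(v_0/2)$-strongly convex as a function of $X\beta$. Hence

$$
|\hat\theta(y)-\hat\theta(y')|\le C|H(y-y')|,
$$

and (7) gives $\tau\le C\,{\rm tr}H=Cp$. We also have ${\rm KL}\ge v_0|\hat\theta-\theta|^2/2$. This proves the first bound in (ii).

For the second, we use a convexity argument of the kind in Chatterjee (2014). Let $\hat\theta^t$ be the fit for the response $\mu+t(y-\mu)$. It attains

$$
\Phi(t)=\max_{\beta'\in\mathcal B}\Big\{t(y-\mu)^{\rm T}(X\beta'-\theta)-{\rm KL}(\beta')-n^{1/2}\sum_jp_\lambda(\beta_j')\Big\}.
$$

Then $\Phi'(1)=\Omega$. The derivative $\Phi'$ is Lipschitz with constant $C|H(y-\mu)|^2$, whose $L^2$ norm is at most $Cp$.

For $t\in[1,2]$, we have $\partial\Phi/\partial y_i=t(\hat\theta^t_i-\theta_i)$, and this is $CH_{ii}$-Lipschitz in $y_i$. The Efron–Stein inequality gives

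$$
{\rm V}[\Phi(t)]\le C\,{\rm E}|\hat\theta^t-\theta|^2+C\sum_iH_{ii}^2\le C(p+\mathcal R).
$$

Comparing $\Omega$ with $\{\Phi(1+s)-\Phi(1)\}/s$, we obtain

$$
{\rm V}[\Omega]^{1/2}\le C(p+\mathcal R)^{1/2}/s+Csp.
$$

Take $s=(p+\mathcal R)^{-1/4}$. $\square$

### A.5. Proof of Theorem 3

We use priors with matching moments (Lepski, Nemirovski and Spokoiny 1999). For $0<s\le1/5$, put mass $2^{-m}\binom{m+1}l$ at the success probability

$$
\mu=\frac12+s\Big(\frac{2l}{m+1}-1\Big),\qquad0\le l\le m+1.
$$

Even values of $l$ define a prior $\pi_+$, and odd values define a prior $\pi_-$. Both are non-degenerate, symmetric about $1/2$ and compatible with $\Theta_0$.

Their difference is a finite difference of order $m+1$. Their moments therefore agree up to order $m$, while those of order $m+1$ differ by

$$
2^{-m}(m+1)!\,\{2s/(m+1)\}^{m+1}\ge2(s/e)^{m+1}. \tag{16}
$$

Draw the success probabilities of the $p$ blocks independently from $\pi_+$ or from $\pi_-$. The distribution of $y$ is the same in the two cases.

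Let $S$ be a block total, and put $t=m^{1/2}\lambda$. The penalty in that block is $t|\theta|$. For $t\ge m/2-1$, the fit is zero unless $S=m$ or $S=0$. In those cases it is $g$ or $-g$, where

$$
g=\min\{1,\ 2\,{\rm artanh}((1-2t/m)_+)\}.
$$

*Proof of (i).* Here $t=(m-1)/2$, so $g\ge2/m$. One block contributes

$$
mg\{(1-\mu)\mu^m+\mu(1-\mu)^m\}
$$

to $B$. This polynomial has degree $m+1$, and its leading coefficient has modulus $2mg\ge4$. By (16) with $s=1/5$, the two prior means of $B$ differ by at least $8p\cdot14^{-m-1}$. The two prior means of $\hat B$ are equal, which proves the lower bound.

Independence of the blocks gives ${\rm V}[\Omega]\le Cn$. We also have $|\hat\theta-\theta|^2\le4n$, and $\tau\le Cp$ as in Section A.4. Thus $\sigma^2\le Cn$.

*Proof of (ii).* The pair $(\mu,S)$ takes finitely many values. Hence, under $\pi_\pm$, the quantity ${\rm KL}_\lambda/p$ converges in probability, uniformly in $t$, to a continuous function $r_\pm(t)$. This function is positive, because $\mu$ is not determined by $S$. We may restrict $t$ to $[0,m/2]$, since the fit is zero for larger $t$.

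For $t\ge m/2-1$, symmetry gives

$$
r_\pm(t)=r_\pm(m/2)+2m\,{\rm P}(S=m)\{\log\cosh(g/2)-e_\pm g\},
$$

where $e_\pm={\rm E}_\pm[\mu-\tfrac12\mid S=m]$. We have $0<e_\pm\le s$, and $e_+\ne e_-$ by (16). For small $s$, the minimum over this range is attained only at $g=2\,{\rm artanh}(2e_\pm)$.

For $t<m/2-1$, the fit at $S=m$ is bounded below by a positive constant depending on $m$. Thus $r_\pm(t)$ stays bounded away from zero on this range as $s\to0$, whereas $r_\pm(m/2)\to0$. Consequently, for a sufficiently small fixed $s$, the functions $r_+$ and $r_-$ have unique and distinct global minimizers.

By compactness, there is $c_m>0$ such that $\min r_\pm\ge2c_m$ and

$$
\max_\pm\frac{r_\pm(t)}{\min r_\pm}\ge1+2c_m\qquad\text{for every }t.
$$

The rule $\hat\lambda$ has the same distribution under the two priors. For one of them, the corresponding ratio at the selected value is therefore at least $1+2c_m$ with probability at least $1/2$. By uniform convergence, the event in (ii) has probability at least $1/3$ under that prior for all large $p$. The same then holds for some $\beta$ in its support. $\square$
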